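# Ternary Templates That Decide a Cosine Threshold on All Pairs Have Optimal Length $d/\epsilon$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Face identification over an encrypted database becomes fast when templates are ternary vectors, because a matching score is then a short sum of ciphertexts. IDFace (Kim et al., ICCV 2025) obtains its speed in this way and leaves open the design of more accurate transformations. We determine the cost of accuracy on all pairs of templates, for dimension $d\ge 8$ and sufficiently small $\epsilon$.

We construct an enrollment map and a query map into $\{0,\pm1\}^D$, with $D=O(d/\epsilon)$, whose rescaled inner product is within $\epsilon$ of the cosine similarity of every pair. Random hyperplanes use $O(d/\epsilon^2)$ coordinates. We prove that the length $d/\epsilon$ is optimal up to a constant among all pairs of maps, and we find the trade-off between storage and the number of ciphertexts summed.

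Our main theorem shows that almost the same length is needed for much less. If comparing the score with a cutoff reproduces the decision at a *single* threshold $\tau$, $|\tau|\le0.9$, on all pairs whose similarity is at least $\epsilon$ away from $\tau$, then $D\ge d/(\epsilon\ln^{C}(1/\epsilon))$ for an absolute constant $C$. The best earlier lower bound that we know is $\Omega(d\ln(1/\epsilon)+1/\epsilon)$. The same bounds hold for binary codes compared by Hamming distance.

## 1. Introduction

A face recognition system represents a face by a unit vector in $\mathbb R^d$, called a template. It accepts a pair of templates when their inner product exceeds a threshold. Faces can be reconstructed from templates, so the enrolled templates should be stored encrypted. With additively homomorphic encryption, a server can encrypt the database column by column and obtain all matching scores as one linear combination of ciphertexts [1].

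Kim et al. [2] made this approach practical for a million identities. Their system, IDFace, uses a transformation $T_\alpha$ that keeps the signs of the $\alpha$ coordinates of largest magnitude and sets the others to zero. The linear combination then needs no multiplications. The scores are also small integers, so several of them fit in one plaintext slot.

The price is accuracy. Kim et al. report that $T_\alpha$, at its best parameter, changes the inner product of a random pair at a given angle by up to about $0.111$. For particular pairs the change is much larger: suitable small perturbations of two orthogonal coordinate vectors receive the same code. They ask for a transformation that preserves distances more accurately.

Two questions follow. How accurate can a ternary transformation of a given cost be? And is it cheaper to preserve only what a deployed system uses, namely the decision at its operating threshold? The second question leaves much more freedom, since the score may be arbitrarily distorted as long as it falls on the correct side of one cutoff.

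We study both questions with guarantees for all pairs. Such guarantees do not depend on the feature extractor or on how a query was chosen.

### 1.1. Contribution

Let $d\ge8$ and let $\epsilon$ be smaller than an absolute constant.

Our first result is a transformation of length $O(d/\epsilon)$ with error below $\epsilon$ on all pairs (Theorem 1). It uses different maps for enrollment and query. If the stored template may be $s$ times longer than the number $\beta$ of ciphertexts summed, where $1\le s\le\epsilon^{-d}$, it achieves

$$\beta=O\Big(\frac d\epsilon\cdot\frac{\ln(1/\epsilon)}{\ln(s/\epsilon)}\Big).$$

Our second result is that this whole trade-off is optimal up to a constant factor (Theorem 2).

Our main result is the lower bound for a single threshold $|\tau|\le0.9$ (Theorem 3). It gives $\beta\ge d/(\epsilon\ln^C(s/\epsilon))$ whenever $s\le e^d$. It also applies to integer-valued scores of non-ternary templates, for which it bounds the size of a packed slot. The key step shows that a score with the correct *sign* on both sides of a threshold must be *small* near the threshold, in the sense of a high moment.

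| Guarantee on all pairs | Decoder | Length | Source |
|---|---|---|---|
| One fixed threshold in $(0,1)$ | Arbitrary | $d\log_2(1/\epsilon)\pm O(d)$ bits | [3] |
| All thresholds | Hamming distance | $O(d/\epsilon^2)$ | [4, 5] |
| All thresholds | Inner product or Hamming distance | $\Theta(d/\epsilon)$ | Theorems 1, 2 |
| One threshold in $[-0.9,0.9]$ | Inner product or Hamming distance | $d/\epsilon$, up to $\ln^C(1/\epsilon)$ | Theorems 1, 3 |

*Table 1. Code length for margin $\epsilon$.*

These results concern growth rates. The constants are not optimized, and the exponent $C$ given by the proof is very large. They do not contradict the benchmark accuracy of IDFace, which is measured on typical pairs.

### 1.2. Related Works

**Binary embeddings.** Random hyperplanes [4] preserve all angles within $\epsilon$ with $O(d/\epsilon^2)$ bits [5]. For fixed $d$, well-placed hyperplanes achieve $\epsilon^{-2+2/d}$ up to logarithms [6]. Dirksen and Stollenwerk [7] estimate inner products with two independently dithered maps, again at rate $\epsilon^{-2}$. Recent fast one-bit sketches [8] also have this rate. Lower bounds of order $\epsilon^{-2}\log N$ for $N$ points [9] require high dimension, so they do not conflict with Theorem 1.

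Neyshabur et al. [10] introduced the minimum length of a two-map binary code that realizes a given similarity relation. They exhibited a point set on which two maps are exponentially better than one. We determine this length, up to logarithms, for the cosine threshold with a margin.

**General decoders.** If the decoder is unrestricted, then $d\log_2(1/\epsilon)\pm O(d)$ bits are necessary and sufficient, even for one threshold. This is due to Pagh and Sivertsen [3], and Alon and Klartag [11] treat finite sets. The remaining term $1/\epsilon$ in the earlier lower bound is the standard margin bound, which uses only the mean of the score. Our lower bounds show that for an integer score the dimension and the inverse margin multiply.

**Techniques.** The construction combines three known ideas:

- Kashin's representations [12, 13];
- the multiplication of a unary stream by an evenly spread stream, from deterministic stochastic computing (see [14]);
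- look-up tables, as in multiplication-free biometric recognition [15].

For the lower bounds, Daniely, Linial and Shalev-Shwartz [16] used rotation averaging and Gegenbauer polynomials to limit kernel methods for large-margin halfspaces. Lemma 2 is a higher-order estimate of that kind, and its qualitative form is due to Ziegel [17]. The annihilating polynomial in Lemma 3 follows the polynomial method for few-distance sets [18]. Proposition 1 was suggested by the Lipschitz continuity of the roots of hyperbolic polynomials [19], although its proof does not use that theorem.

## 2. Preliminaries

**Notation.** We write $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$. The symbol $\mathbb E_\rho$ denotes expectation over a uniformly random pair of unit vectors $(x,y)$ with $\langle x,y\rangle=\rho$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\epsilon_0$ is a sufficiently small absolute constant.

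### 2.1. Ternary Matching

**Definition 1.** A *ternary transformation* of length $D$ is a pair of maps $u,v:\mathbb S^{d-1}\to\{0,\pm1\}^D$. Its *score* is $F(x,y)=\langle u(x),v(y)\rangle$. For $s\ge1$, it is a *$(\beta,s)$-transformation* if every $v(y)$ has at most $\beta$ nonzero entries and $D\le s\beta$.

No regularity or efficiency is required of the maps. IDFace has $u=T_\alpha$ and $v=T_\beta$. With column-wise encryption, the server stores $D$ encrypted columns and adds or subtracts at most $\beta$ of them per query. Every transformation of length $D$ is a $(D,1)$-transformation.

**Definition 2.** A function $F$ on pairs of unit vectors *decides $\tau$ with margin $\epsilon$* if there is a cutoff $t$ such that, for all $x,y$,

$$\langle x,y\rangle\ge\tau+\epsilon\ \Rightarrow\ F(x,y)>t,\qquad \langle x,y\rangle\le\tau-\epsilon\ \Rightarrow\ F(x,y)\le t.$$

It is *$\epsilon$-isometric* if there is $\lambda>0$ with $|\lambda F(x,y)-\langle x,y\rangle|<\epsilon$ for all $x,y$.

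An $\epsilon$-isometric score decides every threshold with margin $\epsilon$.

### 2.2. Integer Scores

A function $G(x,y)$ has *norm at most $\Gamma$* if $G(x,y)=\langle U(x),V(y)\rangle$, where $U$ and $V$ map into a ball of radius $\sqrt\Gamma$ about the origin of a finite-dimensional Euclidean space. This is the factorization norm $\gamma_2$ (see [20]). Direct sums and tensor products show that it is subadditive and submultiplicative under pointwise operations.

**Definition 3.** For $1\le p\le\Gamma$, an *integer score of type $(p,\Gamma)$* is a function $F:\mathbb S^{d-1}\times\mathbb S^{d-1}\to\mathbb Z$ with $|F|\le p$ and norm at most $\Gamma$.

The score of a $(\beta,s)$-transformation has type $(\beta,\sqrt s\,\beta)$. We use two normalizations in the lower bounds.

First, we may take the cutoff to be the largest value of $F$ on pairs with $\langle x,y\rangle\le\tau-\epsilon$. This is an integer in $[-p,p]$, and subtracting it gives a score of type $(2p,2\Gamma)$.

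Second, we may compose $U$ and $V$ with a Borel map that sends each point to a nearest point of a finite $\epsilon/2$-net. This keeps the type and at most doubles the margin. At this price, all factorizations below are Borel.

## 3. Proposed Transformation

**Theorem 1.** *Let $d\ge1$, $0<\epsilon\le\epsilon_0$ and $1\le s\le\epsilon^{-d}$. There is an $\epsilon$-isometric $(\beta,s)$-transformation with*

$$\beta\le C\,\frac d\epsilon\cdot\frac{\ln(1/\epsilon)}{\ln(s/\epsilon)}.$$

*In particular, there is one of length $O(d/\epsilon)$.*

We first write the inner product as a sum of $3d$ bounded products. We then compute each product by counting.

### 3.1. Flat Factorization

**Fact 1** (Kashin [12], Szarek [21]). *There is an absolute constant $K\ge1$ such that, with probability greater than $1/2$, a uniformly random $2d$-dimensional subspace $E\subset\mathbb R^{3d}$ satisfies $\|z\|_2\le K\|z\|_1/\sqrt{3d}$ for all $z\in E$.*

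**Lemma 1.** *Let $m=3d$. There are maps $a,b:\mathbb S^{d-1}\to[-1,1]^m$ with $\langle x,y\rangle=\frac{K^2}{m}\langle a(x),b(y)\rangle$ for all $x,y$.*

*Proof.* By Fact 1 and a union bound, there is an orthogonal decomposition $\mathbb R^m=E_0\oplus E_1\oplus E_2$ into $d$-dimensional subspaces such that both $E_0\oplus E_1$ and $E_0\oplus E_2$ satisfy Kashin's inequality. Identify $\mathbb R^d$ with $E_0$.

On $E_0\oplus E_2$ we have $|\langle x,z\rangle|\le K\|z\|_1/\sqrt m$. By the Hahn–Banach theorem, there is $a(x)\in[-1,1]^m$ such that $Ka(x)/\sqrt m-x$ is orthogonal to $E_0\oplus E_2$. Thus $Ka(x)/\sqrt m\in x+E_1$. In the same way, choose $b(y)\in[-1,1]^m$ with $Kb(y)/\sqrt m\in y+E_2$. The two corrections are orthogonal to each other and to $E_0$, which proves the identity. ∎

Given the decomposition, $a(x)$ and $b(y)$ can be found by linear programming.

### 3.2. Multiplication by Counting

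*Proof of Theorem 1.* Write $a=a(x)$ and $b=b(y)$, and set

$$\ell=\lceil 2K^2/\epsilon\rceil,\qquad g=\Big\lfloor\frac{\ln s}{2\ln(1/\epsilon)}\Big\rfloor .$$

Then $g\le d/2$ and $\ln(s/\epsilon)/\ln(1/\epsilon)<2g+3$. It suffices to achieve $\beta\le 2m\ell/\max\{g,1\}$.

*Case $g=0$.* For $1\le i\le m$ and $1\le j\le\ell$, define

$$u(x)_{ij}=\operatorname{sgn}(a_i)\big(\lfloor j|a_i|\rfloor-\lfloor(j-1)|a_i|\rfloor\big),\qquad v(y)_{ij}=\operatorname{sgn}(b_i)\,\mathbf 1\big[j\le\ell|b_i|\big].$$

Both vectors are ternary. The sum over $j$ telescopes:

$$\sum_j u(x)_{ij}v(y)_{ij}=\operatorname{sgn}(a_ib_i)\big\lfloor |a_i|\lfloor\ell|b_i|\rfloor\big\rfloor .$$

This differs from $\ell a_ib_i$ by less than $2$. With $\lambda=K^2/(m\ell)$, Lemma 1 gives $|\lambda F-\langle x,y\rangle|<2K^2/\ell\le\epsilon$. We take $\beta=D=m\ell$.

*Case $g\ge1$.* Split the $m$ indices into $\lceil m/g\rceil<2m/g$ blocks of size at most $g$. Round each $b_i$ to a nearest multiple of $1/\ell$. A rounded block has at most $(2\ell+1)^g\le\epsilon^{-2g}\le s$ possible values.

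Reserve $\ell$ coordinates for each block $I$ and each possible value $\hat b$. In these coordinates, $u(x)$ holds the signed unary representation of an integer nearest to

$$\frac\ell g\sum_{i\in I}a_i\hat b_i\in[-\ell,\ell].$$

The vector $v(y)$ holds ones there if $\hat b$ is the rounded value of its own block, and zeros otherwise. We take $\beta=\ell\lceil m/g\rceil$, so $D\le s\beta$.

Each block contributes $\frac\ell g\sum_{i\in I}a_ib_i$ to the score, with error at most $1$. With $\lambda=K^2g/(m\ell)$, the total error is again less than $2K^2/\ell\le\epsilon$. ∎

**Remarks.** The construction can be made binary. Write $u=(u'+u'')/2$ and $v=(v'+v'')/2$ with $\pm1$ vectors. Then $(u',u',u'',u'')$ and $(v',v'',v',v'')$ have inner product $4F$.

Two different maps are necessary for $\epsilon$-isometry. If $u=v$, then $\lambda\|u(x)-u(y)\|_2^2$ is within $4\epsilon$ of $\|x-y\|_2^2$. A difference $z$ of ternary vectors satisfies $\|z\|_1\le\|z\|_2^2\le2\|z\|_1$. Joining $x$ to $-x$ by ten equal arcs therefore gives $4-4\epsilon\le20\big((\pi/10)^2+4\epsilon\big)$. Hence $\epsilon>1/50$ at every length.

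## 4. Analyses of Optimality

For an integer score of type $(p,\Gamma)$ and a margin $\epsilon$, put

$$W=\ln\frac{e\Gamma}{p\,\epsilon}.$$

**Theorem 2 (all thresholds).** *Let $d\ge8$ and $0<\epsilon\le\epsilon_0$. If an integer score of type $(p,\Gamma)$ decides every $\tau\in[0,1/4]$ with margin $\epsilon$, then*

$$p\ge c\,\frac d\epsilon\cdot\frac{\ln(1/\epsilon)}{W}.$$

**Theorem 3 (one threshold).** *Let $d\ge8$, $0<\epsilon\le\epsilon_0$ and $|\tau|\le0.9$. If an integer score of type $(p,\Gamma)$ with $\Gamma\le e^{d-1}p$ decides $\tau$ with margin $\epsilon$, then*

$$p\ge\frac{d}{\epsilon\,W^{C}}.$$

Some restriction on $\Gamma/p$ is needed in Theorem 3, because a table indexed by a fine net of the sphere decides a threshold with $p=1$.

The proofs have three ingredients.

- *Lemma 2* shows that $\mathbb E_\rho G$ behaves like an analytic function of $\rho$ up to order about $d/2$.
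- *Lemma 3* shows that an integer score that changes sign quickly must have a large high moment near the sign change.
- *Proposition 1* bounds such a moment from above, using only the sign of the score.

### 4.1. Smoothness of Averaged Scores

For $d\ge3$, define the normalized Gegenbauer polynomials $\Pi^d_l$ by

$$(1-2\rho z+z^2)^{-(d-2)/2}=\sum_{l\ge0}\binom{l+d-3}{l}\Pi_l^d(\rho)z^l .$$

**Fact 2** ([22, 23]). *On $[-1,1]$ we have $|\Pi^d_l|\le1$. For $f,g\in L^2(\mathbb S^{d-1})$ with spherical harmonic components $f_l,g_l$, and with the uniform probability measure,*

$$\mathbb E_\rho f(x)g(y)=\sum_l\langle f_l,g_l\rangle\,\Pi_l^d(\rho).$$

*For $3\le d'\le d$, the polynomial $\Pi^d_l$ is a convex combination of $\Pi^{d'}_0,\dots,\Pi^{d'}_l$.*

**Lemma 2.** *Let $A=60$, let $k$ be an integer with $1\le k\le d/2-1$, and let $|\sigma|\le1/2$. If $G$ has norm at most $\Gamma$, there are real numbers $c_j$ with $|c_j|\le\Gamma A^j$ such that*

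$$\Big|\mathbb E_\rho G-\sum_{j<k}c_j(\rho-\sigma)^j\Big|\le\Gamma\,(A|\rho-\sigma|)^k\qquad(|\rho|\le1/2).$$

*Proof.* Apply Fact 2 to each coordinate of a factorization of $G$. By the Cauchy–Schwarz inequality, $\mathbb E_\rho G=\sum_lb_l\Pi_l^d(\rho)$ with $\sum_l|b_l|\le\Gamma$. By Taylor's theorem applied to each term, it suffices to prove

$$|\partial_\rho^j\Pi_l^d(\rho)|\le j!\,A^j\qquad(l\ge0,\ 0\le j\le k,\ |\rho|\le1/2).\tag{1}$$

The case $j=0$ is in Fact 2. For $j\ge1$, the last part of Fact 2 lets us assume $d=2j+2$.

Write $\rho=\cos\vartheta$, $X=1-e^{i\vartheta}z$ and $Y=1-e^{-i\vartheta}z$. Differentiating the generating function gives

$$\sum_l\binom{l+2j-1}{l}\partial^j_\rho\Pi_l^d(\rho)\,z^l=j!\binom{2j-1}{j}(2z)^j(XY)^{-2j}.$$

Raise the identity $1=(e^{i\vartheta}Y-e^{-i\vartheta}X)/(2i\sin\vartheta)$ to the power $4j$. This expresses $(XY)^{-2j}$ as a linear combination of the powers $(X/Y)^h$ with $|h|\le2j$. The moduli of the weights sum to $(\sin\vartheta)^{-4j}\le(16/9)^j$.

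Each of these powers is majorized, coefficient by coefficient, by $\big((1+z)/(1-z)\big)^{2j}$. The coefficients of the latter in degrees at most $l$ are at most $4^j\binom{l+2j-1}{l}$. Hence the left side of (1) is at most $j!\,(4\cdot2\cdot\frac{16}{9}\cdot4)^j\le j!\,A^j$. ∎

### 4.2. Integrality and the Bound for All Thresholds

**Lemma 3.** *Let $F$ be an integer score of type $(p,\Gamma)$. Let $0<\epsilon\le(20A)^{-2}$, $|\sigma|\le1/4$ and $R\ge\max\{1,\epsilon p\}$, and let $k$ be an integer with $1\le k\le d/2-1$. Put $J=[\sigma-2\epsilon,\sigma-\epsilon]$. Suppose that*

- *$F\ge1$ whenever $\langle x,y\rangle=\sigma+\epsilon$;*
- *$F\le0$ whenever $\langle x,y\rangle\in J$;*
- *$\mathbb E_\rho|F|^k\le R^k$ for all $\rho\in J$.*

*Then $R\ge k\ln(1/\epsilon)/(202\,W)$.*

*Proof.* Let $h=\lceil100R\rceil\le101R$. If $h>k$, the claim follows from $W\ge\ln(1/\epsilon)$. Suppose that $h\le k$, and set

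$$G=\frac{F(F+1)\cdots(F+h-1)}{h!}.$$

Where $F\ge1$ we have $G\ge1$. Where $F\le0$, integrality gives $|G|=\binom{|F|}{h}$. This is zero if $|F|<h$, and otherwise it is at most $(e|F|/h)^h\le(e|F|/h)^k$. Therefore

$$\mathbb E_{\sigma+\epsilon}G\ge1,\qquad|\mathbb E_\rho G|\le(e/100)^k\quad(\rho\in J).$$

Since $h\ge100\epsilon p$, the norm of $G$ is at most

$$(\Gamma+h)^h/h!\le\big(e(1+\Gamma/h)\big)^h\le e^{Wh}.$$

By Lemma 2, some polynomial $S$ of degree less than $k$ is within $\eta=e^{Wh}(2A\epsilon)^k$ of $\mathbb E_\rho G$ for $|\rho-\sigma|\le2\epsilon$.

The increasing affine map from $J$ onto $[-1,1]$ sends $\sigma+\epsilon$ to $5$. Chebyshev's extremal inequality thus gives $|S(\sigma+\epsilon)|\le10^{k-1}\max_J|S|$. Consequently

$$1-\eta\le10^{k-1}\big((e/100)^k+\eta\big),$$

which forces $\eta\ge10^{-k}$. So $e^{Wh}\ge(20A\epsilon)^{-k}\ge\epsilon^{-k/2}$, and the claim follows. ∎

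*Proof of Theorem 2.* Make the normalizations of Section 2.2 and call the doubled margin $\epsilon$. Let $\tau_j=3j\epsilon$ for $0\le j\le I=\lfloor1/(12\epsilon)\rfloor$, with integer cutoffs $t_j\in[-p,p]$.

For $j\ge1$, every pair with inner product in $[\tau_j-2\epsilon,\tau_j-\epsilon]$ satisfies $t_{j-1}<F\le t_j$. So the cutoffs strictly increase, and some $j$ satisfies

$$1\le t_j-t_{j-1}\le2p/I\le48\epsilon p.$$

Apply Lemma 3 to $F-t_j$, with $\sigma=\tau_j$, $R=48\epsilon p$ and $k=\lfloor d/2\rfloor-1$. ∎

### 4.3. The Bound for One Threshold

In the last proof, a neighboring threshold confined the score to $O(\epsilon p)$ values. With a single threshold there is no such pointwise bound. The following proposition supplies a moment bound in its place. It is proved in Appendix A.

**Proposition 1.** *There are absolute constants $C_1,C_2\ge4$ with the following property. Let $0<r\le e^{-3}$, and let $n\ge\ln^{C_1}(1/r)$ be an integer. Let $Z_\rho$, $-1\le\rho\le1$, be bounded real random variables, and let $P_1,\dots,P_n$ be real polynomials. Suppose that*

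- *(a) $|P_k(z)|\le1$ for all $k$ and all complex $|z|\le1$;*
- *(b) $|\mathbb EZ_\rho^k-P_k(\rho)|\le|\rho|^{2n}$ for all $k$ and all $\rho\in[-1,1]$;*
- *(c) $\rho Z_\rho\ge0$ almost surely whenever $|\rho|\ge r$.*

*Then there is an even integer $k$ with $n/\ln^{C_1}(1/r)\le k\le n$ such that*

$$\mathbb EZ_\rho^k\le(C_2r)^k\qquad(|\rho|\le2r).$$

*Proof of Theorem 3.*

**Step 1: reduction to threshold zero.** Map $x,y\in\mathbb S^{d-2}$ to the unit vectors

$$\big(\sqrt{1-|\tau|}\,x,\ \sqrt{|\tau|}\big),\qquad\big(\sqrt{1-|\tau|}\,y,\ \operatorname{sgn}(\tau)\sqrt{|\tau|}\big).$$

Their inner product is $\tau+(1-|\tau|)\langle x,y\rangle$. Now make the normalizations of Section 2.2, and rename $(20\epsilon,2p,2\Gamma)$ as $(\epsilon,p,\Gamma)$. This does not increase $W$.

We obtain an integer score $F$ on $\mathbb S^{d-2}$ with $F\ge1$ for $\langle x,y\rangle\ge\epsilon$ and $F\le0$ for $\langle x,y\rangle\le-\epsilon$. Lemmas 2 and 3 are available up to order $N=\lfloor(d-1)/2\rfloor-1\ge d/4$. Put $\Lambda=\ln(e\Gamma/p)$, so that $1\le\Lambda\le\min\{W,4N\}$.

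Since $W\ge2$, constant factors can be absorbed into the exponent. It suffices to prove $p\ge cd/(\epsilon W^C)$.

**Step 2: polynomials for the moments.** Let $1\le k\le4N/\Lambda$ and $c_0=1/(e^4A)$. The function $(F/p)^k$ has norm at most $e^{(\Lambda-1)k}\le e^{4N}$. Lemma 2, with order $N$ and $\sigma=0$, gives a real polynomial $S_k$ such that

$$|S_k(z)|\le e^{\Lambda k}\quad(z\in\mathbb C,\ |z|\le c_0),\qquad|\mathbb E_\rho(F/p)^k-S_k(\rho)|\le(|\rho|/c_0)^N\quad(|\rho|\le c_0).$$

In particular, $|S_k|\le2$ on $[-c_0,c_0]$.

In the upper or lower half of the disc $|z|<c_0$, the harmonic measure of the circular arc at $z$ is at most $\frac4\pi\arctan(|z|/c_0)\le2|z|/c_0$. The two-constants theorem gives

$$|S_k(z)|\le2e^{k}\le6^k\qquad\text{for }|z|\le\mu:=c_0/(2\Lambda).$$

Let $Z_\rho$ be $F/(6p)$ evaluated at a random pair with inner product $\mu\rho$. Put $P_k(z)=6^{-k}S_k(\mu z)$ and

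$$r=\epsilon/\mu=2\Lambda\epsilon/c_0\ge\epsilon .$$

Then (a) and (c) hold, and

$$|\mathbb EZ_\rho^k-P_k(\rho)|\le(|\rho|/2)^N\qquad(|\rho|\le1).\tag{2}$$

**Step 3: small dimension.** If $r\le1$, apply the Schwarz lemma to the odd part of $P_1$. Together with (2), this gives

$$\frac1{6p}\le\mathbb EZ_r-\mathbb EZ_{-r}\le2r+2(r/2)^N\le3r.$$

So $pr\ge1/18$, which is also true if $r>1$. Hence $p\ge c/(\epsilon W)$. This proves the theorem when $d\le16W^{C_1+1}$.

**Step 4: large dimension.** Suppose that $d>16W^{C_1+1}$. Put $n=\lfloor N/(2\Lambda)\rfloor$, so that $n\ge d/(16W)\ge W^{C_1}$. Since $2n\le N$, inequality (2) implies (b).

If $r\le e^{-3}$, Proposition 1 applies, because $\ln(1/r)\le W$. It gives an integer $k\in[n/W^{C_1},n]$ such that

$$\mathbb E_\rho|F|^k\le R^k\quad(|\rho|\le2\epsilon),\qquad\text{where }R=6C_2rp.$$

If $r>e^{-3}$, the same holds with $k=n$, because then $R\ge p$.

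We have $R\ge\epsilon p$, and Step 3 gives $R\ge1$. Lemma 3 with $\sigma=0$ now yields

$$6C_2rp\ge\frac{k}{202W}\ge\frac{cd}{W^{C_1+2}}.$$

Since $r\le2W\epsilon/c_0$, we conclude that $p\ge cd/(\epsilon W^{C_1+3})$. ∎

### 4.4. Consequences for Encrypted Matching

**Corollary 1.** *Let $d\ge8$, $0<\epsilon\le\epsilon_0$ and $|\tau|\le0.9$.*

1. *For $1\le s\le\epsilon^{-d}$, the least $\beta$ for which a $(\beta,s)$-transformation can be $\epsilon$-isometric, or can decide all thresholds with margin $\epsilon$, is $\Theta\big(\frac d\epsilon\cdot\frac{\ln(1/\epsilon)}{\ln(s/\epsilon)}\big)$.*
2. *For $1\le s\le e^d$, a $(\beta,s)$-transformation that decides $\tau$ with margin $\epsilon$ has $\beta\ge d/(\epsilon\ln^C(s/\epsilon))$.*
3. *For margin $\epsilon$, the least length of a ternary transformation is $\Theta(d/\epsilon)$ for all thresholds. For $\tau$ alone it lies between $d/(\epsilon\ln^C(1/\epsilon))$ and $Cd/\epsilon$. The same holds for pairs of binary codes compared by Hamming distance.*
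4. *Let $u,v$ be arbitrary maps into $\mathbb Z^D$, with $D\le e^d$. If $\langle u(x),v(y)\rangle$ decides $\tau$ with margin $\epsilon$ and its values lie among $M$ consecutive integers, then $M\ge d/(\epsilon\ln^C(D/\epsilon))$.*

*Proof.* A $(\beta,s)$-transformation has $W\le2\ln(s/\epsilon)$, so Theorems 1–3 give items 1 and 2. Item 3 is the case $s=1$, together with the first remark of Section 3.

For item 4, subtract an integer so that $|F|\le M$. The functions $F(x,\cdot)$ span a space of dimension at most $D+1$. By John's theorem, this space has a Euclidean norm with $\|f\|_\infty\le\|f\|\le\sqrt{D+1}\,\|f\|_\infty$. Point evaluations then have norm at most one, so $F$ has type $(M,M\sqrt{D+1})$. Apply Theorem 3. ∎

Item 4 limits packing of the kind used in IDFace. When $D$ is polynomial in $d/\epsilon$, a digit that holds every possible score needs $\log_2(d/\epsilon)-O(\log\log(d/\epsilon))$ bits. Theorem 1 achieves $\log_2(d/\epsilon)+O(1)$ bits.

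**Remarks.** The factor $d$ is caused by integrality. The real score $\langle x,y\rangle/\epsilon$ has norm at most $1/\epsilon$, and it separates the two sides of the threshold zero by a gap of $2$. By Theorem 3 with $p=\Gamma$, an integer score for the same task has norm at least $d/(\epsilon\ln^C(1/\epsilon))$.

The lower bounds also constrain randomized transformations. Suppose that each fixed pair outside the margin is decided wrongly with probability at most $\delta$, and that $8\le d'\le d$ satisfies $\delta(5/\epsilon)^{2d'}<1$. By a union bound, some choice of the randomness is correct on an $\epsilon/2$-net of $\mathbb S^{d'-1}$. After rounding to the net, Corollary 1 applies with dimension $d'$ and margin $2\epsilon$.

## 5. Conclusion and Further Directions

Accuracy $\epsilon$ on all pairs costs $\Theta(d/\epsilon)$ ternary coordinates. Asking only for the decision at one threshold saves at most a polylogarithmic factor in $1/\epsilon$. In particular, no ternary transformation of length $O(d)$ can make the margin tend to zero.

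Three questions remain open. We do not know whether the logarithmic factor in Theorem 3 is necessary. We do not know the optimal length for one threshold when enrollment and query must use the same map. Finally, our bounds do not determine the optimal length when a constant fraction of pairs may be decided wrongly.

---

## Supplementary Material

## A. Proof of Proposition 1

This appendix uses only the notation in the statement of Proposition 1. Other letters are defined anew.

To see the idea, suppose that $Z_\rho$ behaved like $\operatorname{sgn}(\rho)|\rho|^{1-\delta}$ with $0<\delta\le1$. Continuing $\rho^{1-\delta}$ from the positive to the negative axis produces the phase $e^{\pi i(1-\delta)}$, whereas (c) requires the phase $-1$. We turn this mismatch into a maximum principle in two variables, the order of the moment and the scale of $\rho$.

- *Lemma 4* makes the phase mismatch quantitative.
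- *Lemma 5* provides a barrier function that is locally almost affine in each variable.
- The final argument applies Lemma 4 at a point where the moments exceed the barrier the most.

### A.1. The Phase Mismatch

**Lemma 4.** *There is an absolute integer $H\ge2$ with the following property. Let $Q\ge1$ be an integer, and let $\xi,\zeta\in\mathbb C$ satisfy $|\xi|=|\zeta|=1$ and $\operatorname{Re}\zeta\le0$. For integers $|j|\le HQ$, let $g_j$ be entire functions with $|g_j|\le e^Q$ on the strip $|\operatorname{Re}s|\le1$. Suppose that for each real $s\in[-1,1]$ there are nonnegative measures $\nu_s^\pm$ on $(0,\infty)$ such that, for all $j$,*

$$\Big|g_j(s)-\int w^j\,d\nu_s^+\Big|\le H^{-Q},\qquad\Big|g_j(s+\pi i)-\xi\zeta^j\int w^j\,d\nu^-_s\Big|\le H^{-Q}.\tag{3}$$

*Then $|g_0(iy)|<1$ for all $y\in[0,\pi]$.*

*Proof.* By convexity, $e^{2x}-1\le\frac2H(e^{Hx}-1)$ for $x\ge0$. Hence $|1-w^2|\le\frac2H\max\{w,1/w\}^H$ for $w>0$. Using (3) with $j=\pm HQ$, we obtain

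$$\int|1-w^2|^Q\,d\nu_s^\pm\le(2/H)^Q\cdot2(e^Q+1)\le(22/H)^Q.\tag{4}$$

For $0\le l\le2Q$, define

$$R_l(w)=(1-w)^l(w-\zeta)^{2Q-l}=\sum_ja_{lj}w^j,\qquad G_l=\sum_ja_{lj}g_j .$$

We have $\sum_j|a_{lj}|\le4^Q$, so $|G_l|\le26^Q$ on the strip.

If $l\ge Q$, then $|R_l(w)|\le|1-w^2|^Q$ for $w>0$. By (3) and (4),

$$|G_l|\le(22/H)^Q+(4/H)^Q\le(26/H)^Q\quad\text{on }[-1,1].$$

If $l<Q$, then $|R_l(\zeta w)|\le|1-w^2|^Q$ for $w>0$. The same bound on $G_l$ then holds on $[-1,1]+\pi i$.

In the first case, consider the subharmonic function

$$\ln\frac{|G_l(x+iy)|}{26^Q}+Q(\ln H)\cos(\pi x/2)\,e^{-\pi y/2}$$

on the half-strip $|x|\le1$, $y\ge0$. It is bounded above and is nonpositive on the boundary. By the Phragmén–Lindelöf principle, it is nonpositive throughout. In the second case, use the half-strip $y\le\pi$ and the factor $e^{-\pi(\pi-y)/2}$. In both cases, with $\omega=e^{-\pi^2/2}$,

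$$|G_l(iy)|\le(26H^{-\omega})^Q\qquad(0\le y\le\pi).$$

The binomial theorem gives $\sum_l\binom{2Q}{l}R_l=(1-\zeta)^{2Q}$, and so $\sum_l\binom{2Q}{l}G_l=(1-\zeta)^{2Q}g_0$. Since $|1-\zeta|\ge1$, it follows that $|g_0(iy)|\le(104H^{-\omega})^Q$. Any integer $H>104^{1/\omega}$ works. ∎

### A.2. The Barrier

For parameters $T_0\ge4$, $0<\kappa\le1/2$ and $L,n,k_0>0$, define, for real $k>0$ and $t\ge-1$,

$$T(k)=T_0+4L(k/n)^\kappa,\qquad\varphi(k,t)=k\Big(t-L+2+\frac{T(k)^2}{T(k)+t}\Big)+k_0L.$$

**Lemma 5.** *There is an absolute constant $C_0\ge1$, independent of all these parameters, with the following property. Fix $k>0$ and $t\ge0$, and write $T=T(k)$ and $\theta=T/(T+t)$. There are real numbers $a,b$ and $\delta\in[\theta^2,1]$ such that*

$$\Phi(q,s)=\varphi(k,t)+aq+bs+(1-\delta)qs$$

*satisfies, for all real $|q|\le k/2$ and $|s|\le1$,*

$$|\varphi(k+q,t+s)-\Phi(q,s)|\le C_0\Big(\frac{k\theta^3}{T}+\frac{\kappa T\theta q^2}{k}\Big).$$

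*Proof.* Up to an affine function, $\varphi$ equals $kt+\chi$, where $\chi(k,t)=k\,h(T(k),t)$ and $h(T,t)=T^2/(T+t)$. In terms of $\theta=T/(T+t)$, direct differentiation gives

$$h_T=\theta(2-\theta),\qquad h_{TT}=\frac{2\theta(1-\theta)^2}{T},\qquad h_t=-\theta^2,\qquad h_{tt}=\frac{2\theta^3}{T},$$

$$h_{tT}=-\frac{2\theta^2(1-\theta)}{T},\qquad h_{tTT}=\frac{2\theta^2(1-\theta)(3\theta-1)}{T^2}.$$

We also have $0\le kT'\le\kappa T$ and $|k^2T''|\le\kappa T$. For any smooth function $\psi$, it follows that

$$\big|\partial_k^2\big(k\,\psi(T(k))\big)\big|=\big|(2T'+kT'')\psi'+kT'^2\psi''\big|\le\frac\kappa k\big(3T|\psi'|+T^2|\psi''|\big).$$

On the box in the statement, $k$, $T$ and $\theta$ stay within absolute constant factors of their central values, and $\theta\le4/3$. Hence, throughout the box,

$$\chi_{tt}=O(k\theta^3/T),\qquad\chi_{kk}=O(\kappa T\theta/k),\qquad\chi_{kkt}=O(\kappa\theta^2/k)=O(\kappa T\theta/k).$$

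Expand $\varphi(k+q,t+s)$ to first order in $s$. Then expand $\varphi(k+q,t)$ and $\varphi_t(k+q,t)$ to first order in $q$. This proves the estimate with $a=\varphi_k(k,t)$, $b=\varphi_t(k,t)$ and

$$\delta=-\chi_{kt}(k,t)=\theta^2\big(1+2(1-\theta)kT'/T\big).$$

At the center we have $0<\theta\le1$, so $\theta^2\le\delta\le\theta^2(2-\theta)\le1$. ∎

### A.3. The Maximum Principle

*Proof of Proposition 1.* Fix the absolute constants

$$T_0=12C_0H,\qquad\kappa=T_0^{-2},\qquad C_1=4+1/\kappa,\qquad C_2=e^{T_0+9}+2.$$

Set $L=\ln(1/r)-1\ge2$ and $k_0=nL^{-1-1/\kappa}$. The hypothesis on $n$ gives $k_0\ge L^3$.

For integers $1\le k\le n$ and real $-1\le t\le L$, define

$$f(k,t)=\ln\max_{|z|=e^{t-L}}|P_k(z)|.$$

The radii range from $r$ to $1$. By (a), $f\le0$. For each $k$, the function $f(k,\cdot)$ is either identically $-\infty$, or continuous and nondecreasing. We claim that

$$f(k,t)\le\varphi(k,t)\qquad(1\le k\le n,\ 0\le t\le L).\tag{5}$$

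Suppose not. Let $B>0$ be the maximum of $f-\varphi$ on this set, attained at $(k,t)$.

**Step 1: locating the maximum.** By the inequality of arithmetic and geometric means,

$$t'+\frac{T^2}{T+t'}\ge T\qquad(t'>-T),\tag{6}$$

with equality at $t'=0$. Since $f$ is nondecreasing in its second argument, the bound $f\le B+\varphi$ therefore extends to $-1\le t'\le0$.

At the maximum, $\varphi(k,t)=f(k,t)-B<0$. The definition of $\varphi$ and (6) then give

$$t<L-2,\qquad k>k_0,\qquad T(k)<L.$$

The last inequality implies $k<n/4$.

**Step 2: choosing the local parameters.** Take $T,\theta,a,b,\delta,\Phi$ from Lemma 5 at $(k,t)$. Put

$$\Delta=\frac{k\theta^3}{T}=\frac{kT^2}{(T+t)^3}\ge\frac{L^3T_0^2}{(2L)^3}\ge1,\qquad Q=\lceil2C_0\Delta\rceil,\qquad m=\Big\lceil\frac1{2\delta}\Big\rceil.$$

Then $Q\le3C_0\Delta$ and $1/2\le m\delta\le3/2$. In particular $m\le2/\theta^2$, so

$$mHQ\le\frac{6C_0H\Delta}{\theta^2}=\frac{T_0k\theta}{2T}\le\frac k2.\tag{7}$$

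For $|q|\le mHQ$, inequality (7) gives $\kappa T\theta q^2/k\le\kappa T_0^2\Delta/4\le\Delta$. Lemma 5 now yields

$$|\varphi(k+q,t+s)-\Phi(q,s)|\le2C_0\Delta\le Q\qquad(|q|\le mHQ,\ -1\le s\le1).\tag{8}$$

**Step 3: applying Lemma 4.** For integers $|j|\le HQ$, inequality (7) shows that $k+mj$ lies in $\{1,\dots,n\}$. Define the entire functions

$$g_j(s)=P_{k+mj}\big(e^{t-L+s}\big)\exp\big(-B-\Phi(mj,s)\big).$$

The coefficients of $\Phi$ are real. So (8) and the bound $f\le B+\varphi$ give $|g_j|\le e^Q$ on the strip $|\operatorname{Re}s|\le1$.

Fix a real $s\in[-1,1]$ and put $\rho=e^{t-L+s}\in[r,e^{-1}]$. Weight the law of $Z_{\pm\rho}$ by $|Z_{\pm\rho}|^ke^{-B-\Phi(0,s)}$. Let $\nu^\pm_s$ be the image of the resulting measure under

$$w=\big(|Z_{\pm\rho}|\,e^{-a-(1-\delta)s}\big)^m .$$

This measure has no mass at zero. Since $k+mj>0$,

$$\int w^j\,d\nu_s^\pm=e^{-B-\Phi(mj,s)}\,\mathbb E|Z_{\pm\rho}|^{k+mj}.$$

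By (c), $Z_\rho\ge0$ and $Z_{-\rho}\le0$. Also, replacing $s$ by $s+\pi i$ replaces $\rho$ by $-\rho$ and multiplies $e^{-\Phi(mj,s)}$ by $e^{-\pi ib-\pi i(1-\delta)mj}$. Set

$$\xi=(-1)^ke^{-\pi ib},\qquad\zeta=e^{\pi im\delta}.$$

Then $\operatorname{Re}\zeta\le0$, because $1/2\le m\delta\le3/2$. By (b), both differences in (3) are at most $\rho^{2n}e^{-B-\Phi(mj,s)}$.

To bound this error, note that $\varphi(k+mj,t+s)\ge(k+mj)\ln\rho\ge n\ln\rho$. Also $n>4k\ge8HQ$ by (7). Using (8), we find

$$\rho^{2n}e^{-B-\Phi(mj,s)}\le\rho^ne^Q\le e^{Q-n}\le H^{-Q}.$$

All hypotheses of Lemma 4 hold, so $|g_0(iy)|<1$ for $0\le y\le\pi$.

On the other hand, $P_k$ has real coefficients, so its maximum modulus on the circle $|z|=e^{t-L}$ is attained on the closed upper half. That maximum equals $e^{B+\varphi(k,t)}$. Hence $|g_0(iy)|=1$ for some $y\in[0,\pi]$. This contradiction proves (5).

**Step 4: extracting the moment.** Since $Lk_0\ge L^4\ge16$, there is an even integer $k_*\in[Lk_0/2,Lk_0]$. As $Lk_0=nL^{-1/\kappa}$, we have

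$$n/\ln^{C_1}(1/r)\le k_*\le n,\qquad T(k_*)\le T_0+4.$$

Therefore

$$\varphi(k_*,0)=k_*\big(-L+2+T(k_*)\big)+k_0L\le k_*(-L+T_0+8).$$

Since $e^{-L}=er$, inequality (5) and the maximum modulus principle give $|P_{k_*}(z)|\le(e^{T_0+9}r)^{k_*}$ for $|z|\le er$. Finally, for $|\rho|\le2r$, condition (b) gives

$$\mathbb EZ_\rho^{k_*}\le(e^{T_0+9}r)^{k_*}+(2r)^{2n}\le(C_2r)^{k_*}.\qquad∎$$
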